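\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptionA}{A}
\newtheorem{assumptionB}{B}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dv}{\operatorname{div}}

\title{Optimal Vanishing Viscosity Rates for Stationary Mean Field Games of Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the best possible rate in the vanishing viscosity limit $\nu\to0$ for stationary discounted mean field games of controls on the torus. We assume Lasry-Lions monotonicity, a uniformly convex $C^2$ Hamiltonian, a semiconcave coupling, and the usual uniform bounds on the solutions. First, we show that the energy which Graber, Matter, and Rosengartner bound by $C\sqrt\nu$ is $o(\nu)$, and that the value functions converge at the rate $o(\sqrt\nu)$ if the interaction is cocoercive. Next, for every discount, every dimension $d\geq2$, and every $\theta\in(\frac12,1)$, we construct a cocoercive game with trigonometric polynomial coefficients in which these errors have the exact orders $\nu^{2\theta}$ and $\nu^\theta$. Thus neither exponent can be raised, even for analytic data. Without cocoercivity, every $\theta\in(0,1)$ occurs for the value function. Finally, for $C^2$ data, we show that the bound $o(\nu)$ cannot be replaced by any prescribed rate that is $o(\nu)$.
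\end{abstract}

\section{Introduction}

Mean field games \cite{LL,HMC} describe Nash equilibria among a continuum of small players. In a mean field game of controls (MFGC), each player responds to the joint law $\mu$ of the positions and controls of the others, for instance through a price (see \cite{CL,BHP,Kob}). This article concerns the stationary system
\begin{equation}\label{eq:MFGC}
\begin{cases}
\lambda u-\nu\Delta u+H(x,Du,\mu)=f(x,m), & x\in\T^d\\
\lambda m-\nu\Delta m+\dv(m\alpha)=\lambda, & x\in\T^d\\
\alpha=-D_pH(\cdot,Du,\mu),\qquad \mu=(I,\alpha)\#m,
\end{cases}
\end{equation}
in which players enter uniformly and leave at a fixed rate $\lambda>0$. We ask how quickly its solution $(u_\nu,m_\nu,\mu_\nu)$ approaches the first-order solution $(u_0,m_0,\mu_0)$.

Most known rates concern time-dependent problems. For a single uniformly convex Hamilton-Jacobi equation with semiconcave data, the optimal rate is $\nu|\log\nu|$ (see \cite{CD,CiG}). For monotone mean field games with regularizing couplings, Tang and Zhang \cite{TZ} obtained the rate $\nu^{1/4}$ for the value function. Ciampa and Goffi \cite{CG} improved this to $\sqrt\nu$ by showing that the Lasry-Lions energy is $O(\nu)$. See also \cite{YDT} for nonseparable Hamiltonians. The argument in \cite{CG} uses a uniform $L^\infty$ bound on the densities. No such bound holds for \eqref{eq:MFGC}, because $m_0$ is unbounded near any zero of a smooth drift at which $\dv\alpha_0<-\lambda$.

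For \eqref{eq:MFGC} itself, consider the three parts of the energy,
\begin{gather*}
\cE^\alpha_\nu=\int(m_\nu+m_0)|\alpha_\nu-\alpha_0|^2dx,\qquad
\cE^f_\nu=\int(f(x,m_\nu)-f(x,m_0))\,d(m_\nu-m_0),\\
\cE^L_\nu=\int(L(x,a,\mu_\nu)-L(x,a,\mu_0))\,d(\mu_\nu-\mu_0)(x,a),
\end{gather*}
where $L$ is the Lagrangian, and let $\cE_\nu$ be their sum. Graber, Matter, and Rosengartner proved in \cite[Theorem 3.12]{GMR} that $\cE^\alpha_\nu+\cE^f_\nu\leq C\sqrt\nu$. We determine how far this estimate can be improved. Our main result is a family of analytic games whose errors have prescribed fractional orders.

\subsection{Notation \& Preliminaries}

We take $\T^d=(\R/2\pi\mathbb Z)^d$ and normalize $dx$ to have mass one. The choice of period plays no role. We write $\cP_R$ for the weak-* compact set of probability measures on $\T^d\times\overline B_R$. The Lagrangian is $L(x,a,\mu)=\sup_p\{-a\cdot p-H(x,p,\mu)\}$. Constants $C$ may change between lines and never depend on $\nu$, and $X\asymp Y$ means $Y/C\leq X\leq CY$.

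\begin{definition}
A \textbf{solution} to \eqref{eq:MFGC} consists of a semiconcave function $u$, of class $C^2$ if $\nu>0$, a probability density $m$, and a compactly supported measure $\mu$. The first equation is required to hold a.e., and the second in the sense of distributions.
\end{definition}

Every solution satisfies, for some $R>0$,
\begin{equation}\label{eq:R}
|Du|\leq R,\qquad|\alpha|\leq R,\qquad D^2u\leq RI.
\end{equation}

Given a $C^1$ vector field $b$ with flow $Z_t$, let $\rho_\nu$ denote the probability density solving
\begin{equation}\label{eq:FP}
\lambda\rho_\nu-\nu\Delta\rho_\nu+\dv(\rho_\nu b)=\lambda.
\end{equation}
For $\nu=0$, it is given by
\begin{equation}\label{eq:rho0}
\rho_0=\int_0^\infty\lambda e^{-\lambda t}(Z_t\#dx)\,dt\geq\frac{\lambda}{\lambda+\|\dv b\|_\infty}.
\end{equation}

Let $G$ be a standard Gaussian vector. For $\ell>0$, we set $g^\ell(x)=E\,g(x+\ell G)$, so that
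\begin{equation}\label{eq:gauss}
Dg^\ell(x)=\ell^{-1}E[(g(x+\ell G)-c)G]\qquad\text{for every constant }c.
\end{equation}
We will use that the mollifications of a finite signed measure converge a.e.\ to the density of its absolutely continuous part, together with two elementary facts.

\begin{lemma}\label{lem:tools}
Let $m$ be a probability density.
\begin{enumerate}
\item[(a)] As $\ell\to0$, we have $\ell^2\int|Dm^\ell|^2/m^\ell\,dx\to0$.
\item[(b)] Suppose that probability densities $m_j$ converge to $m$ weakly in $L^1$, that $g_j$ converges a.e.\ to a finite limit $g$, and that $\int g_j^2\,dm_j\leq C$. Then $g\in L^2(m)$ and $\int g_j\,dm_j\to\int g\,dm$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:gauss}, $\ell^2|Dm^\ell|^2/m^\ell\leq E[m(\cdot+\ell G)|G|^2]$, and the right side converges in $L^1$ to a multiple of $m$. Hence the left side is uniformly integrable and tends to zero in measure on $\{m=0\}$. It also does so on $\{m>0\}$, since $m^\ell\to m$ and $\ell Dm^\ell\to0$ in $L^1$.

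(b) By Egorov's theorem, there are sets $F$ with arbitrarily small complement on which $g$ is bounded and $g_j\to g$ uniformly. On such a set we may pass to the limit in the integrals of $g_j$ and $g_j^2$, so $g\in L^2(m)$. Finally, $\int_{F^c}|g_j|\,dm_j\leq C\,m_j(F^c)^{1/2}$ is small uniformly in $j$, by uniform integrability.
\end{proof}

\subsection{Summary of Our Results}

In Section \ref{sec:upper}, we assume A\ref{A1}-\ref{A4} below, which follow from the hypotheses of \cite[Theorem 3.12]{GMR}. We prove that
$$\cE_\nu=o(\nu)$$
(Theorem \ref{thm:energy}). If the interaction is also cocoercive, in the sense of B\ref{B1}, then $\|u_\nu-u_0\|_\infty=o(\sqrt\nu)$ (Theorem \ref{thm:value}). These results allow $Du_0$ to have jumps and $m_0$ to be unbounded.

In Section \ref{sec:analytic}, we show that both exponents are optimal for analytic data. Given $d\geq2$, $\lambda>0$, and $\theta\in(\frac12,1)$, Theorem \ref{thm:main} provides a cocoercive game with a quadratic Hamiltonian, affine interactions, and trigonometric polynomial coefficients, for which
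$$\cE^\alpha_\nu\asymp\cE^f_\nu\asymp\cE^L_\nu\asymp\nu^{2\theta},\qquad\|u_\nu-u_0\|_\infty\asymp\nu^\theta.$$
In this game $u_0\equiv0$, and the Hamilton-Jacobi equation with $(m_0,\mu_0)$ frozen has no viscous error at all. The whole error comes from the interaction, which can be taken arbitrarily weak. In particular, the rate $\nu|\log\nu|$ does not extend to smooth monotone stationary games. Without cocoercivity, Theorem \ref{thm:norate} realizes every exponent $\theta\in(0,1)$ for the value function.

In Section \ref{sec:rough}, we show that for $C^2$ data the quotient $\cE_\nu^\alpha/\nu$ can tend to zero arbitrarily slowly along a sequence.

Several of our tools have antecedents. The proof of the upper bound combines the Lasry-Lions identity \cite{LL} with a doubling of variables in the manner of Kuznetsov \cite{Kuz}. Comparing an equilibrium with its translates is the method of \cite{PS,GM} for proving Sobolev regularity. Our uniqueness lemma uses a commutator argument in the spirit of \cite{DL}; see \cite{LS} for the general theory of one-sided Lipschitz drifts. The examples use Ma\~n\'e's Lagrangian $\frac12|a-b(x)|^2$ and a drift with a saddle connection. It is known that small noise produces fractional scalings along such connections (see \cite{SH,Bak}). Here we obtain the exact asymptotics for \eqref{eq:FP} from an explicit corrector and transfer them to equilibria.

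\subsection{Assumptions}

The upper bounds are proved under the following assumptions.

\begin{assumptionA}\label{A1}
$H$ is $C^2$ in $(x,p)$. For each $R$, $H$ and these derivatives are continuous on $\T^d\times\R^d\times\cP_R$, and $D^2_{pp}H\geq C_R^{-1}I$ there.
\end{assumptionA}

\begin{assumptionA}\label{A2}
The map $m\mapsto f(\cdot,m)$ is continuous from $\cP(\T^d)$ to $C^0(\T^d)$, and $f(\cdot,m)$ is semiconcave uniformly in $m$.
\end{assumptionA}

\begin{assumptionA}\label{A3}
For compactly supported $\mu_1,\mu_2$ with first marginals $m_1,m_2$,
$$\int(L(\cdot,\cdot,\mu_1)-L(\cdot,\cdot,\mu_2))\,d(\mu_1-\mu_2)\geq0,\qquad\int(f(\cdot,m_1)-f(\cdot,m_2))\,d(m_1-m_2)\geq0.$$
We denote the sum of these two integrals by $\cM(\mu_1,\mu_2)$.
\end{assumptionA}

\begin{assumptionA}\label{A4}
There are $R>0$ and $\bar\nu\in(0,1)$ such that \eqref{eq:MFGC} has a solution satisfying \eqref{eq:R} for each $\nu\in(0,\bar\nu)$.
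\end{assumptionA}

Assumption A\ref{A4} takes the place of growth conditions. Under the hypotheses of \cite[Theorem 3.12]{GMR}, it is supplied by Lemmas 3.1 and 3.5 and Theorem 3.7 of that paper.

By A\ref{A1}, the maps $p\mapsto-D_pH$ and $a\mapsto-D_aL$ are inverse to each other. Moreover, $L$ is $C^2$ in $(x,a)$ with jointly continuous derivatives, and it is uniformly convex in $a$ on $\T^d\times\overline B_R\times\cP_R$. We abbreviate $\bar L(x,a,\mu)=L(x,a,\mu)+f(x,m)$, where $m$ is the first marginal of $\mu$.

To estimate the value function, we add the following cocoercivity condition. It plays the role of (F1) in \cite{CG}.

\begin{assumptionB}\label{B1}
For every $R$, all $x\in\T^d$, $|a|\leq R$, and $\mu_1,\mu_2\in\cP_R$,
$$|\bar L(x,a,\mu_1)-\bar L(x,a,\mu_2)|^2\leq C_R\,\cM(\mu_1,\mu_2).$$
\end{assumptionB}

\subsection{Motivating Examples}

Let $b,\zeta$ be smooth vector fields, let $\phi=b\cdot\zeta$, and let $\rho_0$ be given by \eqref{eq:rho0}. Define the affine functionals
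$$P(\mu)=\int\zeta(x)\cdot a\,d\mu(x,a)-\int\phi\,d\rho_0,\qquad M(m)=\int\phi\,d(m-\rho_0).$$

\begin{example}\label{ex:price}
For $\varepsilon>0$, consider the price model (compare \cite{BHP})
$$
\begin{cases}
L(x,a,\mu)=\frac12|a-b|^2+\varepsilon P(\mu)\,\zeta\cdot a\\
H(x,p,\mu)=\frac12|p+\varepsilon P(\mu)\zeta|^2-b\cdot(p+\varepsilon P(\mu)\zeta)\\
f(x,m)=\varepsilon M(m)\phi(x).
\end{cases}
$$
The integrals in A\ref{A3} equal $\varepsilon(P(\mu_1)-P(\mu_2))^2$ and $\varepsilon(M(m_1)-M(m_2))^2$, so A\ref{A1}-\ref{A3} and B\ref{B1} hold. For $\nu=0$, a solution is given by $u_0=0$, $\alpha_0=b$, and $m_0=\rho_0$. It satisfies $P(\mu_0)=M(m_0)=0$.
\end{example}

\begin{example}\label{ex:passive}
Let $L=\frac12|a-b|^2$ and $f(x,m)=M(m)$. Both integrals in A\ref{A3} vanish. For every $\nu\geq0$, a solution is given by $u_\nu=M(\rho_\nu)/\lambda$, $\alpha_\nu=b$, and $m_\nu=\rho_\nu$. Thus A\ref{A1}-\ref{A4} hold.
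\end{example}

\section{Upper Bounds}\label{sec:upper}

\subsection{A Priori Estimates for Mollified Solutions}

We first show that one quantity controls the error in the mollified equation, the mollified Hessian, and the pointwise values of the control.

\begin{lemma}\label{lem:pointwise}
Assume A\ref{A1}-\ref{A2} hold, and let $(u,m,\mu)$ be a solution with $\nu\geq0$ satisfying \eqref{eq:R}. For $\ell>0$, $x\in\T^d$, and $|a|\leq R$, set $q=q(x,a)=E|\alpha(x+\ell G)-a|^2$. Then, at the point $x$,
\begin{align}
q/C&\leq\bar L(x,a,\mu)-\lambda u^\ell+\nu\Delta u^\ell+a\cdot Du^\ell+C\ell^2,\label{eq:p1}\\
|D[\Theta(\cdot,\alpha)]^\ell|^2&\leq C\operatorname{Lip}(\Theta)^2(1+q/\ell^2)\label{eq:p2}
\end{align}
for every Lipschitz map $\Theta:\T^d\times\overline B_R\to\R^d$. In particular, $|D^2u^\ell|^2+|D\alpha^\ell|^2\leq C(1+q/\ell^2)$. If $u$ is differentiable at $x$, then also
\begin{equation}\label{eq:p3}
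|\alpha(x)-a|^2\leq C(q+\ell^2).
\end{equation}
The constant $C$ depends only on $d,H,f,R$.
\end{lemma}

\begin{proof}
Since $Du=-D_aL(\cdot,\alpha,\mu)$, uniform convexity gives, for a.e.\ $z$,
$$|\alpha(z)-a|^2/C\leq L(z,a,\mu)+a\cdot Du(z)+H(z,Du(z),\mu).$$
Substitute $H=f-\lambda u+\nu\Delta u$, put $z=x+\ell G$, and take expectations. By semiconcavity, $E\bar L(x+\ell G,a,\mu)\leq\bar L(x,a,\mu)+C\ell^2$, and \eqref{eq:p1} follows. Estimate \eqref{eq:p2} follows from \eqref{eq:gauss} with $c=\Theta(x,a)$.

Now let $p=-D_aL(x,a,\mu)$, so that $E|Du(x+\ell G)-p|^2\leq C(q+\ell^2)$. Semiconcavity gives $(Du(x+\ell G)-Du(x))\cdot G\leq R\ell|G|^2$, and hence
$$(p-Du(x))\cdot G\leq|Du(x+\ell G)-p|\,|G|+R\ell|G|^2.$$
Taking positive parts and then expectations, we get $|p-Du(x)|\leq C(q+\ell^2)^{1/2}$. Since $D_pH$ is locally Lipschitz, this proves \eqref{eq:p3}.
\end{proof}

\begin{lemma}\label{lem:doubling}
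Assume A\ref{A1}-\ref{A3} hold. For $i=1,2$, let $(u_i,m_i,\mu_i)$ be a solution with viscosity $\nu_i\geq0$ satisfying \eqref{eq:R}, and set
$$Q_{ij}=\int E|\alpha_j(x+\ell G)-\alpha_i(x)|^2\,dm_i(x).$$
Then $Q_{ii}\leq C\ell^2$ and
\begin{equation}\label{eq:doubling}
\frac{Q_{12}+Q_{21}}{C}+\cM(\mu_1,\mu_2)\leq(\nu_1-\nu_2)\left(\int\Delta u_1^\ell\,dm_2-\int\Delta u_2^\ell\,dm_1\right)+C\ell^2.
\end{equation}
\end{lemma}

\begin{proof}
For $w\in C^2(\T^d)$, the Fokker-Planck equation reads
$$\int(\lambda w-\nu_i\Delta w-\alpha_i\cdot Dw)\,dm_i=\lambda\int w\,dx.$$
If $\nu_i=0$, this extends to Lipschitz $w$ by dominated convergence, because $m_i\in L^1$. Choosing $w=u_i$ gives $\lambda\int u_i\,dx=\int\bar L(\cdot,\cdot,\mu_i)\,d\mu_i$.

Next, apply \eqref{eq:p1} to the $j$th solution with $a=\alpha_i(x)$, and integrate against $m_i$. Using the test function $w=u_j^\ell$, which has the same mean as $u_j$, we get
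$$Q_{ij}/C\leq\int\bar L(\cdot,\cdot,\mu_j)\,d(\mu_i-\mu_j)+(\nu_j-\nu_i)\int\Delta u_j^\ell\,dm_i+C\ell^2.$$
The case $i=j$ is the first claim. Adding the two cases with $i\neq j$ gives the second.
\end{proof}

\subsection{Uniqueness \& Convergence}

The next lemma is a version of \cite[Theorem 3.11]{GMR} that does not require strict monotonicity. Its compactness step follows that paper.

\begin{lemma}\label{lem:unique}
Assume A\ref{A1}-\ref{A3} hold. Then \eqref{eq:MFGC} has at most one solution for each $\nu\geq0$. If A\ref{A4} also holds, then there is a solution for $\nu=0$ satisfying \eqref{eq:R}, and as $\nu\to0$ we have $m_\nu\to m_0$ weakly in $L^1$ and $\mu_\nu\to\mu_0$ in $\cP_R$.
\end{lemma}

\begin{proof}
Let $S(m)=\int(m-1)\log m\,dx\in[0,\infty]$. This functional is strictly convex on its domain, and it is finite only if $m>0$ a.e. Suppose that $\alpha\in BV\cap L^\infty$ and a probability density $m$ satisfy
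\begin{equation}\label{eq:class}
\lambda m+\dv(m\alpha)=\lambda,\qquad\int E|\alpha(x+\ell G)-\alpha(x)|^2\,dm\leq C\ell^2\quad\text{for all }\ell>0.
\end{equation}
Mollifying the equation and multiplying by $\log m^\ell$, we find
$$\lambda S(m^\ell)=-\int\dv\alpha^\ell\,dm+\int E\big[(\alpha(x)-\alpha(x+\ell G))\cdot D\log m^\ell(x+\ell G)\big]\,dm(x).$$
The last term tends to zero by the Cauchy-Schwarz inequality and Lemma \ref{lem:tools}(a). By \eqref{eq:gauss}, $\dv\alpha^\ell$ is bounded in $L^2(m)$. Also, $S(m^\ell)\to S(m)$ by Jensen's inequality and Fatou's lemma. Thus Lemma \ref{lem:tools}(b) gives
\begin{equation}\label{eq:entropy}
\lambda S(m)=-\int(\dv\alpha)_{ac}\,dm<\infty.
\end{equation}
In particular, $m>0$ a.e. For fixed $\alpha$, the densities satisfying \eqref{eq:class} form a convex set, on which $S$ is affine by \eqref{eq:entropy}. So there is at most one of them. By Lemma \ref{lem:doubling}, every solution with $\nu=0$ satisfies \eqref{eq:class}.

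Now take two solutions with the same viscosity. Combining \eqref{eq:doubling} with \eqref{eq:p3} and letting $\ell\to0$, we get $\int|\alpha_1-\alpha_2|^2dm_1=0$. The density is positive a.e.\ and is determined by the drift: this is classical for $\nu>0$ and was just shown for $\nu=0$. Hence $\alpha_1=\alpha_2$, $m_1=m_2$, and $\mu_1=\mu_2$. It follows that $Du_1=Du_2$, and the Hamilton-Jacobi equation gives $u_1=u_2$.

Finally, assume A\ref{A4}. Then $\dv\alpha_\nu\geq-C$, and testing the Fokker-Planck equation with $\log m_\nu$ gives $\lambda S(m_\nu)\leq C$. The maximum principle bounds $u_\nu$. Thus any sequence $\nu\to0$ has a subsequence along which $m_\nu$ converges weakly in $L^1$, $\mu_\nu$ converges in $\cP_R$, and $u_\nu$ converges uniformly. By semiconcavity, $Du_\nu$ converges a.e., and so does $\alpha_\nu$. By Lemma \ref{lem:tools}(b), the limit solves \eqref{eq:MFGC} with $\nu=0$. Uniqueness gives convergence of the whole family.
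\end{proof}

\subsection{Rates of Convergence}

\begin{theorem}\label{thm:energy}
Assume A\ref{A1}-\ref{A4} hold. Then $\cE_\nu\leq C\nu$ for $\nu\in(0,\bar\nu)$, where $C$ depends only on $d,H,f,R$. Moreover, $\cE_\nu/\nu\to0$ as $\nu\to0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:doubling} to the solutions with viscosities $\nu$ and $0$, which we also use as indices. Set
$$Q=Q_{\nu0}+Q_{0\nu},\qquad B=\int\Delta u_\nu^\ell\,dm_0-\int\Delta u_0^\ell\,dm_\nu.$$
By \eqref{eq:p2}, \eqref{eq:p3}, and \eqref{eq:doubling},
\begin{equation}\label{eq:EB}
\cE_\nu+Q\leq C(\nu|B|+\ell^2),\qquad|B|\leq C(1+\sqrt Q/\ell).
\end{equation}
Young's inequality yields $\cE_\nu+Q\leq C(\ell^2+\nu^2/\ell^2)$. Taking $\ell=\sqrt\nu$ proves the first claim.

Now fix $\tau>0$ and let $\ell=\tau\sqrt\nu$, so that $Q\leq C_\tau\ell^2$. We will show that $B\to0$. Then \eqref{eq:EB} gives $\limsup\cE_\nu/\nu\leq C\tau^2$, and the theorem follows by letting $\tau\to0$. Write
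$$B=\int\Delta u_0^\ell\,d(m_0-m_\nu)+\int\dv(Du_\nu-Du_0)^\ell\,dm_0.$$
We have $\Delta u_0^\ell\to(\Delta u_0)_{ac}$ a.e., and \eqref{eq:p2} gives $\int|\Delta u_0^\ell|^2\,d(m_0+m_\nu)\leq C_\tau$. By Lemmas \ref{lem:tools}(b) and \ref{lem:unique}, the first term tends to zero.

For the second term, write $Du_\nu-Du_0=z_\nu+\Theta_\nu(\cdot,\alpha_0)$, where
$$z_\nu=D_aL(\cdot,\alpha_0,\mu_\nu)-D_aL(\cdot,\alpha_\nu,\mu_\nu),\qquad\Theta_\nu=D_aL(\cdot,\cdot,\mu_0)-D_aL(\cdot,\cdot,\mu_\nu).$$
Since $\mu_\nu\to\mu_0$, we have $\operatorname{Lip}(\Theta_\nu)\to0$ on $\T^d\times\overline B_R$. By \eqref{eq:p2} and $Q_{00}\leq C\ell^2$, the contribution of $\Theta_\nu$ tends to zero. Since $|z_\nu|\leq C|\alpha_\nu-\alpha_0|$, we also have $\int|z_\nu|^2m_0^\ell\,dx\leq C(Q_{0\nu}+Q_{00})\leq C_\tau\ell^2$. Therefore, by Lemma \ref{lem:tools}(a),
$$\left|\int\dv z_\nu^\ell\,dm_0\right|=\left|\int z_\nu\cdot Dm_0^\ell\,dx\right|\leq C_\tau\,\ell\left(\int\frac{|Dm_0^\ell|^2}{m_0^\ell}dx\right)^{1/2}\to0.\qedhere$$
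\end{proof}

\begin{theorem}\label{thm:value}
Assume A\ref{A1}-\ref{A4} and B\ref{B1} hold. Then $\|u_\nu-u_0\|_\infty=o(\sqrt\nu)$ as $\nu\to0$.
\end{theorem}

\begin{proof}
Let $\Xi_\nu$ be the supremum of $|\bar L(\cdot,\cdot,\mu_\nu)-\bar L(\cdot,\cdot,\mu_0)|$ over $\T^d\times\overline B_R$. By B\ref{B1} and Theorem \ref{thm:energy}, $\Xi_\nu=o(\sqrt\nu)$.

At a maximum point of $u_\nu-u_0$, the semiconcave function $u_0$ is touched from below by a $C^2$ function. Hence it is differentiable there, with $Du_0=Du_\nu$. It also satisfies its equation there, since $Du_0$ is continuous on its domain. At this point,
$$\lambda u_0-\alpha_0\cdot Du_0=\bar L(x,\alpha_0,\mu_0),\qquad\lambda u_\nu-\alpha_0\cdot Du_\nu\leq\bar L(x,\alpha_0,\mu_\nu)+dR\nu.$$
Thus $\lambda(u_\nu-u_0)\leq\Xi_\nu+dR\nu$ everywhere.

For the opposite bound, apply Lemma \ref{lem:pointwise} to $u_0$ with $a=\alpha_\nu(x)$. We have $\nu|\Delta u_0^\ell|\leq C\nu(1+\sqrt q/\ell)$, and Young's inequality lets us absorb $q$ into the left side of \eqref{eq:p1}. This gives
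$$(\lambda-\nu\Delta-\alpha_\nu\cdot D)(u_0^\ell-u_\nu)\leq\Xi_\nu+C(\ell^2+\nu^2/\ell^2).$$
Take $\ell=\nu^{2/3}$. Since $|u_0^\ell-u_0|\leq C\ell$, the maximum principle yields $u_0-u_\nu\leq C(\Xi_\nu+\nu^{2/3})$.
\end{proof}

\section{Lower Bounds for Analytic Data}\label{sec:analytic}

In this section, we work on $\T^2$ and write points as $(x,y)$ with $x,y\in[-\pi,\pi]$. The case $d>2$ follows by adding variables on which nothing depends and extending vector fields by zero components.

\subsection{A Drift with a Saddle Connection}

Fix $\lambda>0$ and $\theta\in(0,1)$. For an integer $n\geq3$, set
$$k=\frac{2n+1}{2\theta},\qquad\gamma=\frac{2n-2}{k}=2\theta-\frac3k.$$
Then $2k>2n+1$, $k>3$, and $0<\gamma<2$. If $\theta>\frac12$, we take $n$ so large that $\gamma>1$.

Let $h$ be the odd trigonometric polynomial with
$$h'(y)=(1+\delta)\cos^{2N}(y/2)-\delta,$$
where $\delta=\delta(N)>0$ makes the right side have mean zero. Since $\delta(N)\to0$ as $N\to\infty$, we may fix the integer $N$ so that
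\begin{equation}\label{eq:delta}
\delta\leq\min\{1/k,\ 1-\gamma/2\}.
\end{equation}
We have $h'(\pi)=-\delta\leq h'\leq1=h'(0)$. On $[0,\pi]$, the function $h$ is strictly concave and vanishes at both ends, so it is positive in between. Finally, define
\begin{equation}\label{eq:data}
\begin{gathered}
A(x)=\sin^{2n}(x/2),\qquad\kappa(x)=\frac\lambda\gamma\big(1-n\cos^2(x/2)\big),\\
b=\Big(\frac\lambda2\sin x,\ \kappa(x)h(y)\Big),\qquad\zeta=\big(0,\ A(x)\sin y\big),\qquad\phi=b\cdot\zeta.
\end{gathered}
\end{equation}
All of these are trigonometric polynomials, and $-\lambda k/2\leq\kappa\leq\lambda/\gamma$. Let $\cL_\nu=\lambda-\nu\Delta-b\cdot D$. A direct computation gives
\begin{equation}\label{eq:separate}
\lambda A-b_1A'=\gamma\kappa A,\qquad\text{and hence}\qquad\cL_0\big(A(x)g(y)\big)=A\kappa\,(\gamma g-hg').
\end{equation}

\begin{remark}
The following heuristic explains the exponent, but is not used in the proofs. The circle $\{y=0\}$ joins the saddle $(0,0)$, which compresses $y$, to the saddle $(\pi,0)$, which stretches it. Players entering with $|x|\lesssim\nu^{1/(2k)}$ are compressed to the scale $|y|\sim\sqrt\nu$ of the noise. A fraction $\nu^{1/k}$ of them stay in the game that long. A fraction $\nu^{\gamma/2}$ of those stay until the second saddle has magnified the noise to order one. The product of these three factors is $\nu^\theta$.
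\end{remark}

We linearize the flow of $h$ with the coordinate
$$\eta(y)=y\exp\int_0^y\Big(\frac1{h(s)}-\frac1s\Big)ds.$$
This is a smooth odd diffeomorphism from $(-\pi,\pi)$ onto $\R$, with $h\eta'=\eta$ and $\eta'(0)=1$. Since $h'(\pi)=-\delta$, we have $\eta\asymp(\pi-y)^{-1/\delta}$ as $y\uparrow\pi$. Therefore,
\begin{equation}\label{eq:heta}
|h|\asymp|\eta|^{-\delta}\qquad\text{where }|\eta|\geq1.
\end{equation}

\begin{lemma}\label{lem:Psi}
There are $K>0$ and a bounded function $\Psi(y)$, of class $C^2$ on $\T\setminus\{0\}$, such that $\Psi-K|\eta|^\gamma$ is $C^2$ on $(-\pi,\pi)$ and $\cL_0(A\Psi)=\phi$ for $y\neq0$. Moreover, $\int\phi\,d\rho_0=\lambda\int A\Psi$.
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the flow of $h$, let $g(y)=h(y)\sin y$, and set $\Psi(y)=\int_0^\infty e^{-\gamma t}g(\Phi_t(y))\,dt$. The point $\pi$ attracts $\T\setminus\{0\}$, and $h'(\pi)<0$. Hence $\Phi_t'$ and $\Phi_t''$ are bounded on compact subsets of $\T\setminus\{0\}$, uniformly in $t\geq0$. So $\Psi$ is $C^2$ there and solves $\gamma\Psi-h\Psi'=g$. By \eqref{eq:separate}, $\cL_0(A\Psi)=\phi$ on the invariant set $\{y\neq0\}$. On this set we therefore have $A\Psi=\int_0^\infty e^{-\lambda t}\phi(Z_t)\,dt$, and \eqref{eq:rho0} gives the last claim.

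Write $g=\tilde g(\eta)$. The function $\tilde g$ is smooth, bounded, even, and positive except for $\tilde g(0)=0$. Since $\eta(\Phi_t(y))=e^t\eta(y)$,
$$\Psi=\int_1^\infty\tilde g(s\eta)\frac{ds}{s^{1+\gamma}}=K|\eta|^\gamma-\int_0^1\tilde g(s\eta)\frac{ds}{s^{1+\gamma}},\qquad K=\int_0^\infty\tilde g(s)\frac{ds}{s^{1+\gamma}}.$$
Because $0<\gamma<2$, we have $0<K<\infty$, and the integral over $(0,1)$ is a $C^2$ function of $\eta$.
\end{proof}

We will smooth the singularity $|\eta|^\gamma$ by running the heat equation for a time $\nu V(x)$, where $V$ is given by the next lemma.

\begin{lemma}\label{lem:V}
There is a smooth positive function $V$ on $\T\setminus\{0\}$ such that
$$2\kappa V-b_1V'=1,\qquad|xV'|+|x^2V''|\leq CV,\qquad\lim_{x\to0}|x|^{2k}V(x)=v_0\in(0,\infty).$$
\end{lemma}

\begin{proof}
Let $X_t$ be the trajectory of $b_1$ starting from $x\neq0$, and set
$$V(x)=\int_0^\infty\exp\Big(-2\int_0^t\kappa(X_s)\,ds\Big)dt.$$
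With $\sigma=\sin^2(x/2)$, we have $\sin^2(X_t/2)=\sigma/(\sigma+(1-\sigma)e^{-\lambda t})$. By \eqref{eq:separate}, we also have $\gamma\int_0^t\kappa(X_s)ds=\lambda t-\log(A(X_t)/A(x))$. Hence
$$V=\frac1\lambda\int_0^1s^{2/\gamma-1}\big(\sigma+(1-\sigma)s\big)^{-2n/\gamma}ds.$$
Thus $V$ is finite and smooth, and differentiating its definition along $X_t$ gives the equation. Differentiating the last integral gives $|\sigma^j\partial_\sigma^jV|\leq CV$ for $j=1,2$, which implies the bounds on $V'$ and $V''$. Finally, the substitution $s=\sigma t$ shows that, as $\sigma\to0$,
$$\sigma^kV\to\frac1\lambda\int_0^\infty t^{2/\gamma-1}(1+t)^{-2n/\gamma}dt\in(0,\infty).\qedhere$$
\end{proof}

\subsection{Asymptotic Behavior of the Fokker-Planck Equation}

With $G$ now a scalar standard Gaussian, define for $\eta\in\R$ and $v>0$
$$\Gamma(\eta,v)=E|\eta+\sqrt{2v}\,G|^\gamma,\qquad\Pi(\eta,v)=\Gamma(\eta,v)-|\eta|^\gamma.$$
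We have $\Pi(s\eta,s^2v)=|s|^\gamma\Pi(\eta,v)$ and, for $\eta\neq0$,
\begin{equation}\label{eq:euler}
\partial_v\Pi=\Gamma_{\eta\eta},\qquad\eta\partial_\eta\Pi+2v\partial_v\Pi=\gamma\Pi.
\end{equation}
Moreover, for $j=0,1,2$,
\begin{equation}\label{eq:Pi}
|(\eta\partial_\eta)^j\Pi|+|(v\partial_v)^j\Pi|\leq Cv^{\gamma/2}\min\{1,(v/\eta^2)^{1-\gamma/2}\}.
\end{equation}
Indeed, by \eqref{eq:euler} it is enough to bound either family of derivatives. If $\eta^2\leq v$, scale to $v=1$ and use that $\Gamma(\cdot,1)$ is smooth. If $v\leq\eta^2$, scale to $\eta=1$ and use that $\Pi(1,\cdot)$ is smooth on $[0,1]$ and vanishes at $0$.

Our corrector is
$$w_\nu(x,y)=A(x)\,\Pi\big(\eta(y),\nu V(x)\big),$$
extended by zero to $\{x=0\}\cup\{y=\pi\}$.

\begin{lemma}\label{lem:corrector}
For $\nu\in(0,1)$, we have $\left|\int\phi\,d(\rho_\nu-\rho_0)-\lambda K\int w_\nu\right|\leq C\nu$.
\end{lemma}

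\begin{proof}
Let $\psi=A\Psi+Kw_\nu$ and $v=\nu V(x)$. By \eqref{eq:separate}, \eqref{eq:euler}, and Lemma \ref{lem:V}, we have a.e.
$$\cL_0w_\nu=A\big[\kappa(\gamma\Pi-\eta\partial_\eta\Pi)-\nu b_1V'\partial_v\Pi\big]=\nu A(2\kappa V-b_1V')\partial_v\Pi=\nu A\Gamma_{\eta\eta}.$$
Therefore,
\begin{equation}\label{eq:residual}
\cL_\nu\psi=\phi-\nu\psi_{xx}-\nu(\psi_{yy}-KA\Gamma_{\eta\eta})\qquad\text{a.e.}
\end{equation}
We claim that $\psi_{xx}$ and $\psi_{yy}-KA\Gamma_{\eta\eta}$ are bounded uniformly in $\nu$. Since $A\asymp x^{2n}$, $V\asymp|x|^{-2k}$, $k\gamma=2n-2$, and $k\delta\leq1$, we have
\begin{equation}\label{eq:weights}
Av^{\gamma/2}\leq Cx^2,\qquad Av^{\gamma/2+\delta}\leq C.
\end{equation}

First, consider derivatives in $x$. On $\Pi$, the operator $\partial_x$ acts as $(V'/V)\,v\partial_v$. Thus Lemma \ref{lem:V}, \eqref{eq:Pi}, and \eqref{eq:weights} give
\begin{equation}\label{eq:wx}
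|\partial_x^jw_\nu|\leq C|x|^{2-j},\qquad j=0,1,2.
\end{equation}
Hence $|\psi_{xx}|\leq C$.

Next, suppose that $|\eta|\geq1$. Since $\partial_y=h^{-1}\eta\partial_\eta$, combining \eqref{eq:delta}, \eqref{eq:heta}, \eqref{eq:Pi}, and \eqref{eq:weights} yields
\begin{equation}\label{eq:wy}
|\partial_y^jw_\nu|\leq C|h|^{-j}Av^{\gamma/2}(v/\eta^2)^\delta\leq C|h|^{2-j},\qquad j=0,1,2.
\end{equation}
In this region $\Psi''$ is bounded, and $|\Gamma_{\eta\eta}|=|\partial_v\Pi|\leq C|\eta|^{\gamma-2}\leq C$. So the claim holds here.

Finally, suppose that $|\eta|\leq1$. Here $\psi=A(\Psi-K|\eta|^\gamma)+KA\Gamma$, and the first term is $C^2$ by Lemma \ref{lem:Psi}. Since $\eta$ is odd and $\eta'(0)=1$,
$$|\partial_y^2\Gamma-\Gamma_{\eta\eta}|=|((\eta')^2-1)\Gamma_{\eta\eta}+\eta''\Gamma_\eta|\leq C(|\eta^2\Gamma_{\eta\eta}|+|\eta\Gamma_\eta|)\leq C(1+v^{\gamma/2}).$$
Multiplying by $A$ and using \eqref{eq:weights} completes the proof of the claim.

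By \eqref{eq:wx} and \eqref{eq:wy}, $w_\nu$ and its normal derivative tend to zero at $\{x=0\}$ and $\{y=\pi\}$. Across $\{y=0\}$, the function $\psi$ is $C^2$ in $y$, with $|\Gamma_{\eta\eta}|\leq C\nu^{\gamma/2-1}$. Thus $\psi$ is $C^{1,1}$ in each variable, uniformly in the other, and \eqref{eq:residual} holds in the sense of distributions. Testing it with the smooth density $\rho_\nu$ gives $|\lambda\int\psi-\int\phi\,d\rho_\nu|\leq C\nu$. The result now follows from Lemma \ref{lem:Psi}.
\end{proof}

\begin{theorem}\label{thm:FP}
Let $\lambda>0$ and $\theta\in(0,1)$, and let $b,\phi$ be given by \eqref{eq:data}. There is $c_*>0$ such that the solutions to \eqref{eq:FP} satisfy
$$r_\nu:=\int\phi\,d(\rho_\nu-\rho_0)=(c_*+o(1))\,\nu^\theta\qquad\text{as }\nu\to0.$$
\end{theorem}

\begin{proof}
By Lemma \ref{lem:corrector}, it suffices to show that $\nu^{-\theta}\int w_\nu$ has a finite positive limit. Substitute $x=\nu^{1/(2k)}\xi$, and recall that $\theta=(2n+1)/(2k)$. By \eqref{eq:Pi}, the resulting integrand is dominated by
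$$C\min\{\xi^2,\ |\xi|^{2n-2k}|\eta|^{\gamma-2}\}.$$
Since $2k>2n+1$, the integral of this bound over $\xi\in\R$ equals $C|\eta|^{-3/k}$. This is integrable in $y$, because $k>3$. By dominated convergence,
$$\nu^{-\theta}\int w_\nu\to\frac1{4\pi^2}\int_{-\pi}^\pi J(\eta(y))\,dy,\qquad J(\eta)=\int_\R(\xi/2)^{2n}\,\Pi(\eta,v_0|\xi|^{-2k})\,d\xi,$$
where $dy$ and $d\xi$ are not normalized. Scaling gives $J(\eta)=J(1)|\eta|^{-3/k}$.

It remains to show that $J(1)>0$. This needs an argument, since $\Pi$ changes sign when $\gamma<1$. For every $v>0$,
$$E\,\Pi(\sqrt2\,G,v)=\Gamma(0,1+v)-\Gamma(0,1)>0.$$
Since $E|G|^{-3/k}<\infty$, the bound above justifies Fubini's theorem, and we conclude that $J(1)\,E|\sqrt2G|^{-3/k}=E\,J(\sqrt2G)>0$.
\end{proof}

\subsection{Asymptotic Behavior of the Games}

To carry Theorem \ref{thm:FP} over to Example \ref{ex:price}, we must show that the players' response does not cancel the error $r_\nu$. This is where we need $\theta>\frac12$.

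\begin{lemma}\label{lem:gradient}
Assume $\gamma>1$. Let $\nu>0$, and let $g\in C^3(\T^2)$ and continuous vector fields $\beta,F$ satisfy
$$(\lambda-\nu\Delta+\beta\cdot D)\,\partial_ig-\partial_ib\cdot Dg=F_i,\qquad i\in\{x,y\}.$$
Then $\|Dg\|_\infty\leq C\|F\|_\infty$, with $C$ independent of $\nu$ and $\beta$.
\end{lemma}

\begin{proof}
We have $\partial_yb\cdot Dg=\kappa h'g_y$ and $\kappa h'\leq\max\{\lambda/\gamma,\lambda k\delta/2\}=\lambda/\gamma<\lambda$. The maximum principle gives $(\lambda-\lambda/\gamma)\|g_y\|_\infty\leq\|F\|_\infty$. Next, $\partial_xb\cdot Dg=\frac\lambda2g_x\cos x+\kappa'hg_y$, so the maximum principle gives $\frac\lambda2\|g_x\|_\infty\leq\|F\|_\infty+C\|g_y\|_\infty$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$, $\lambda>0$, and $\theta\in(\frac12,1)$, and let $b,\zeta$ be the trigonometric polynomials \eqref{eq:data}. For every sufficiently small $\varepsilon>0$, the game in Example \ref{ex:price} satisfies A\ref{A1}-\ref{A4} and B\ref{B1}. As $\nu\to0$, its unique solutions satisfy
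$$\cE^\alpha_\nu\asymp\cE^f_\nu\asymp\cE^L_\nu\asymp\nu^{2\theta}$$
and
$$P(\mu_\nu)-P(\mu_0)\asymp\|u_\nu-u_0\|_\infty\asymp\inf_{c\in\R}\|u_\nu-u_0-c\|_{L^1}\asymp\nu^\theta.$$
\end{theorem}

\begin{proof}
Let $\varepsilon\leq1$, and let $\nu$ be small enough that $r_\nu>0$. Given numbers $P,M\in[\frac12r_\nu,\frac32r_\nu]$, let $u$ and $m$ solve
\begin{equation}\label{eq:frozen}
\begin{cases}
\cL_\nu u+\frac12|z|^2=\varepsilon(P+M)\phi,\qquad z=Du+\varepsilon P\zeta\\
\lambda m-\nu\Delta m+\dv(m(b-z))=\lambda.
\end{cases}
\end{equation}
By classical elliptic theory, these equations have unique smooth solutions, which depend continuously on $(P,M)$. Set
$$\widehat M=\int\phi\,d(m-\rho_0),\qquad\widehat P=\int\zeta\cdot(b-z)\,dm-\int\phi\,d\rho_0=\widehat M-\int\zeta\cdot z\,dm.$$
A fixed point of $(P,M)\mapsto(\widehat P,\widehat M)$ gives a solution to \eqref{eq:MFGC}, with $\alpha=b-z$.

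Differentiating the first equation of \eqref{eq:frozen}, we may apply Lemma \ref{lem:gradient} with $\beta=z-b$ and $F_i=\varepsilon(P+M)\partial_i\phi-\varepsilon Pz\cdot\partial_i\zeta$. We obtain $\|z\|_\infty\leq C_1\varepsilon r_\nu(1+\|z\|_\infty)$. Since $r_\nu\to0$, for small $\nu$ this gives
\begin{equation}\label{eq:z}
\|z\|_\infty\leq2C_1\varepsilon r_\nu.
\end{equation}
Now let $\psi_\nu$ solve $\cL_\nu\psi_\nu=\phi$. Lemma \ref{lem:gradient} gives $\|D\psi_\nu\|_\infty\leq C$. Testing the equations for $m$ and $\rho_\nu$ with $\psi_\nu$, we find
$$\int(\phi+z\cdot D\psi_\nu)\,dm=\lambda\int\psi_\nu=\int\phi\,d\rho_\nu,\qquad\text{so that}\qquad\widehat M=r_\nu-\int z\cdot D\psi_\nu\,dm.$$
Thus $|\widehat P-r_\nu|+|\widehat M-r_\nu|\leq C_2\varepsilon r_\nu$, where $C_1$ and $C_2$ do not depend on $\varepsilon$ or $\nu$. Fix $\varepsilon\leq1/(2C_2)$. Brouwer's theorem then gives a fixed point in $[\frac12r_\nu,\frac32r_\nu]^2$. By Lemma \ref{lem:unique}, it corresponds to the only solution $(u_\nu,m_\nu,\mu_\nu)$.

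By \eqref{eq:z}, $Du_\nu$ and $\alpha_\nu$ are bounded. For a unit vector $\xi$, differentiating \eqref{eq:frozen} twice shows that $|D\partial_\xi u_\nu|^2\leq C(1+|D\partial_\xi u_\nu|)$ at a positive maximum of $\partial_\xi^2u_\nu$. Hence $D^2u_\nu\leq CI$, and A\ref{A4} holds.

It remains to estimate the errors, with constants that may now depend on $\varepsilon$. Recall that $u_0=0$, $\alpha_0=b$, $P(\mu_0)=M(m_0)=0$, and $P\asymp M\asymp r_\nu\asymp\nu^\theta$. This settles $P(\mu_\nu)-P(\mu_0)=P$, $\cE^f_\nu=\varepsilon M^2$, and $\cE^L_\nu=\varepsilon P^2$.

By \eqref{eq:z}, $\cE^\alpha_\nu\leq Cr_\nu^2$. The field $\zeta$ has nonzero curl $A'(x)\sin y$, so it lies at a positive $L^2$ distance from the gradients. Using \eqref{eq:rho0}, we get
$$\cE^\alpha_\nu\geq\frac1C\|Du_\nu+\varepsilon P\zeta\|_{L^2}^2\geq\frac{P^2}{C}.$$

Finally, the maximum principle gives $\|u_\nu\|_\infty\leq Cr_\nu$. Let $g=\phi-\int\phi$, which has mean zero and is not identically zero. Multiplying the first equation of \eqref{eq:frozen} by $g$, we obtain for every $c\in\R$
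$$\varepsilon(P+M)\int g^2=\int(u_\nu-c)\big(\lambda g-\nu\Delta g+\dv(gb)\big)+\frac12\int|z|^2g\leq C\|u_\nu-c\|_{L^1}+Cr_\nu^2.$$
Therefore $\inf_c\|u_\nu-c\|_{L^1}\geq r_\nu/C$ for small $\nu$.
\end{proof}

By Theorem \ref{thm:value}, no game satisfying A\ref{A1}-\ref{A4} and B\ref{B1} can realize an exponent $\theta\leq\frac12$. This restriction disappears without B\ref{B1}.

\begin{theorem}\label{thm:norate}
Let $d\geq2$, $\lambda>0$, and $\theta\in(0,1)$. The game in Example \ref{ex:passive} with the data \eqref{eq:data} satisfies A\ref{A1}-\ref{A4}, and
$$\lambda(u_\nu-u_0)\equiv\int\phi\,d(m_\nu-m_0)=(c_*+o(1))\,\nu^\theta,\qquad c_*>0.$$
In particular, there is no positive exponent that is valid for all analytic games satisfying A\ref{A1}-\ref{A4}, either for $\|u_\nu-u_0\|_{L^1}$ or for the Wasserstein distance $W_1(m_\nu,m_0)$.
\end{theorem}

\begin{proof}
Combine the explicit solutions in Example \ref{ex:passive} with Lemma \ref{lem:unique} and Theorem \ref{thm:FP}.
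\end{proof}

\begin{remark}
Assumption D2 of \cite{GMR} asks for a bound on $D_{xx}^2H$ that is global in $p$, whereas in our examples this matrix grows linearly. To meet it, replace $a$ by $\Lambda\chi(a/\Lambda)$ in the products $b\cdot a$ and $\zeta\cdot a$ appearing in $L$ and $P$. Here $\chi$ is smooth, compactly supported, and equal to the identity on $B_1$. For $\Lambda$ large and $\varepsilon$ small, the new Lagrangian is monotone and uniformly convex, and it has bounded second derivatives. The solutions above are unchanged, because $|\alpha_\nu|<\Lambda$.
\end{remark}

\section{Lower Bounds for $C^2$ Data}\label{sec:rough}

Theorem \ref{thm:main} excludes any gain of a fixed power in Theorem \ref{thm:energy}. We finish by excluding smaller gains, such as logarithmic ones, for $C^2$ data. No interaction is needed for this.

\begin{theorem}\label{thm:rough}
Let $d\geq1$ and $\lambda>0$, and let $\omega(\nu)>0$ tend to zero as $\nu\to0$. There is $f\in C^2(\T^d)$, independent of $m$, such that the game with $H=\frac12|p|^2$ satisfies A\ref{A1}-\ref{A4} and B\ref{B1}, and
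$$\limsup_{\nu\to0}\frac{\cE^\alpha_\nu}{\nu\,\omega(\nu)}=\infty.$$
\end{theorem}

\begin{proof}
It suffices to treat $d=1$. Fix a nonzero $U\in C_c^\infty(0,1)$. For $j\geq1$, divide $[2^{-j},2^{1-j}]$ into cells of equal length $\ell_j$, chosen so small that $\omega(\ell_j^2)\leq4^{-j}$. On each cell $[x_0,x_0+\ell_j]$, set
$$W(x_0+\ell_js)=j^{-1}\ell_j^2\,U(s),$$
and let $W=0$ elsewhere. Define $f=\lambda W+\frac12(W')^2$. The pieces of $W$ and $f$ on the $j$th interval have $C^2$ norms $O(1/j)$, and different pieces have disjoint supports. So $W,f\in C^2(\T)$.

The first-order solution is $u_0=W$, with $m_0$ given by \eqref{eq:rho0} for $b=-W'$. In particular, $m_0\geq1/C$. For $\nu>0$, the maximum principle gives $\lambda|u_\nu'|\leq\|f'\|_\infty$ and $\lambda u_\nu''\leq\|f''\|_\infty$, so A\ref{A4} holds. The other assumptions are immediate.

Now take $\nu=\ell_j^2$. On a cell of the $j$th interval, define $Y$ by $(u_\nu'-W')(x_0+\ell_js)=j^{-1}\ell_jY(s)$. Subtracting the two Hamilton-Jacobi equations and differentiating, we find
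$$\lambda Y-Y''+\frac1{2j}\big(Y(Y+2U')\big)'=U'''\qquad\text{in }(0,1).$$
Multiplying by $U'''$ and integrating by parts gives $\|U'''\|_{L^2}^2\leq C(\|Y\|_{L^2}+\|Y\|_{L^2}^2)$. Hence $\|Y\|_{L^2(0,1)}\geq1/C$, with $C$ independent of $j$ and of the cell. Summing over the cells, we conclude that
$$\frac{\cE^\alpha_\nu}{\nu\,\omega(\nu)}\geq\frac{2^{-j}}{Cj^2\,\omega(\ell_j^2)}\geq\frac{2^j}{Cj^2}\to\infty.\qedhere$$
\end{proof}

\begin{remark}
The analytic games of Section \ref{sec:analytic} depend on $\theta$ and $\lambda$. We do not know whether a single smooth game satisfying A\ref{A1}-\ref{A4} can violate $\cE_\nu=O(\nu^{1+s})$ for every $s>0$.
\end{remark}

\section*{Disclosure of AI Use}

This article, including its proofs, was written by an AI system.

\begin{thebibliography}{99}

\bibitem{Bak} Y. Bakhtin, \emph{Noisy heteroclinic networks}, Probab. Theory Related Fields \textbf{150} (2011), 1--42.

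\bibitem{BHP} J. F. Bonnans, S. Hadikhanloo, and L. Pfeiffer, \emph{Schauder estimates for a class of potential mean field games of controls}, Appl. Math. Optim. \textbf{83} (2021), 1431--1464.

\bibitem{CL} P. Cardaliaguet and C.-A. Lehalle, \emph{Mean field game of controls and an application to trade crowding}, Math. Financ. Econ. \textbf{12} (2018), 335--363.

\bibitem{CD} L.-P. Chaintron and S. Daudin, \emph{Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton-Jacobi equations}, arXiv:2506.13255 (2025).

\bibitem{CG} G. Ciampa and A. Goffi, \emph{On the rate of the vanishing viscosity approximation for Mean Field Games with nonlocal coupling}, arXiv:2607.07526 (2026).

\bibitem{CiG} M. Cirant and A. Goffi, \emph{Convergence rates for the vanishing viscosity approximation of Hamilton-Jacobi equations: the convex case}, preprint (2025).

\bibitem{DL} R. J. DiPerna and P.-L. Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. \textbf{98} (1989), 511--547.

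\bibitem{GMR} J. Graber, E. Matter, and K. Rosengartner, \emph{Some remarks on the asymptotic behavior of mean field games of controls}, arXiv:2611.00490 (2026).

\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros, \emph{Sobolev regularity for first order mean field games}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{35} (2018), 1557--1576.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006), 221--252.

\bibitem{Kob} Z. Kobeissi, \emph{Mean field games with monotonous interactions through the law of states and controls of the agents}, NoDEA \textbf{29} (2022), Paper No. 52.

\bibitem{Kuz} N. N. Kuznetsov, \emph{Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation}, USSR Comput. Math. Math. Phys. \textbf{16} (1976), 105--119.

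\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007), 229--260.

\bibitem{LS} P.-L. Lions and B. Seeger, \emph{Transport equations and flows with one-sided Lipschitz velocity fields}, Arch. Ration. Mech. Anal. \textbf{248} (2024).

\bibitem{PS} A. Prosinski and F. Santambrogio, \emph{Global-in-time regularity via duality for congestion-penalized mean field games}, Stochastics \textbf{89} (2017), 923--942.

\bibitem{SH} E. Stone and P. Holmes, \emph{Random perturbations of heteroclinic attractors}, SIAM J. Appl. Math. \textbf{50} (1990), 726--743.

\bibitem{TZ} W. Tang and Y. P. Zhang, \emph{The convergence rate of vanishing viscosity approximations for mean field games}, SIAM J. Math. Anal. \textbf{57} (2025), 3217--3254.

\bibitem{YDT} W. Yu, Q. Du, and W. Tang, \emph{Beyond separability: convergence rate of vanishing viscosity approximations to mean field games via FBSDE stability}, arXiv:2505.18529 (2025).

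\end{thebibliography}

\end{document}
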